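\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\EE}{\mathbb E}

\title{Classification with finite memory: the cost of beating chance\\
and a barrier at three quarters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A randomized machine with $S$ states watches three endless streams of observations. Two are references, drawn from unknown distributions $P$ and $Q$ on $n$ symbols at total variation distance at least $\epsilon$. The third is drawn from one of the two, chosen once by a fair coin, and the machine must say which. We determine the memory that this task requires. For every $S\ge2$, the best worst-case advantage over chance is of order $\min\{1,\epsilon^2S^2/n\}$. Any fixed accuracy strictly between $1/2$ and $3/4$ takes $\Theta(\sqrt n/\epsilon)$ states, which can be far too few to store a single observation. Any fixed accuracy strictly between $3/4$ and $1$ takes $\Theta(n+\sqrt n/\epsilon)$ states. The barrier at $3/4$ disappears when each stream delivers $r\ge2$ observations at a time. Classification and two-sample testing with error $\delta$ then both take $\Theta(1+\sqrt{n\log(1/\delta)}/(r\epsilon))$ states, for $\exp(-n^{1/3})\le\delta\le1/3$. The main lower bound holds for every procedure whose decision probabilities are ratios of low-degree polynomials with nonnegative coefficients.
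\end{abstract}

\section{Introduction}

How much must a classifier remember if it never runs out of examples? Let $P$ and $Q$ be unknown distributions on $[n]=\{1,\dots,n\}$ with
\[
\TV(P,Q):=\tfrac12\|P-Q\|_1\ge\epsilon .
\]
A fair coin selects a target law $R\in\{P,Q\}$, which then stays fixed. At each time step a fresh independent triple
\[
X\sim P,\qquad Y\sim R,\qquad Z\sim Q
\]
is shown to a machine with $S$ states. The machine moves to a new state according to a time-invariant, possibly randomized rule, and the triple is discarded. Each state carries a guess of the target class. We write $\Err_S(n,\epsilon)$ for the smallest long-run error probability that such a machine can guarantee for all pairs $P,Q$. Guessing gives $1/2$. We ask how the error falls as $S$ grows.

It is useful to begin with the case in which $P$ and $Q$ are known. Hellman and Cover \cite{HC} showed that the optimal error of a machine watching the target stream is then
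\[
\frac1{1+\gamma^{(S-1)/2}},\qquad \gamma=\frac{\max_iP_i/Q_i}{\min_iP_i/Q_i}.
\]
Thus $O(1/\epsilon)$ states give any fixed accuracy, whatever the size of the alphabet. Their machine waits for the symbols with extreme likelihood ratios, so it cannot be built when the two laws are unknown.

Finite-memory classification from reference samples was studied by Shubert \cite{Shubert} for Bernoulli sequences. Without a memory constraint, general alphabets are treated by Ziv \cite{Ziv} and Gutman \cite{Gutman}, and large ones by Kelly et al.\ \cite{Kelly} and Acharya et al.\ \cite{Acharya}. To our knowledge, the number of states needed on a large alphabet has remained open. The closest result concerns a known null hypothesis: Berg, Ordentlich and Shayevitz \cite{BOS} proved that testing uniformity takes $O(n\log n/\epsilon)$ and $\Omega(n+1/\epsilon)$ states. Streaming two-sample tests \cite{DGKR,CY} trade samples against bits of memory, in a regime where at least one observation can be stored. Further background is in the survey \cite{survey}.

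Something is known at the smallest memory size. Bleakley and Ramdas \cite{BR} showed that a single triple can be classified with an advantage proportional to a squared kernel distance. For the equality kernel, their rule guesses $P$ with probability $\frac12+\frac12(\mathbf 1_{\{X=Y\}}-\mathbf 1_{\{Y=Z\}})$, and its accuracy is
\begin{equation}\label{eq:oneshot}
\tfrac12+\tfrac14\|P-Q\|_2^2\ \ge\ \tfrac12+\frac{\epsilon^2}{n}.
\end{equation}
A machine with two states can display this guess for the latest triple.

One might hope to amplify \eqref{eq:oneshot} by a majority vote. This fails because \eqref{eq:oneshot} is an average over the two classes, and under one of them the rule may be wrong more often than it is right. We will see that a different kind of amplification works, and that the advantage then grows quadratically in the number of states:
\begin{equation}\label{eq:advantage}
\tfrac12-\Err_S(n,\epsilon)\ \asymp\ \min\Bigl\{1,\frac{\epsilon^2S^2}{n}\Bigr\}
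\qquad(n\ge2,\ S\ge2,\ 0<\epsilon\le1/100).
\end{equation}
Here $\asymp$ means equality up to universal constant factors. The growth stops short of certainty, however. Throughout the range $\sqrt n/\epsilon\ll S\le n/4$, the optimal accuracy is $3/4-o(1)$. The least number of states that guarantees a fixed accuracy $a$ is
\begin{equation}\label{eq:staircase}
S^*(a)=
\begin{cases}
\Theta(\sqrt n/\epsilon),&1/2<a<3/4,\\[1mm]
\Theta(n+\sqrt n/\epsilon),&3/4<a<1,
\end{cases}
\end{equation}
with constants that depend only on $a$. For fixed $\epsilon$, a classifier that is right $74\%$ of the time therefore needs $\frac12\log_2n+O(1)$ bits of memory, and one that is right $76\%$ of the time needs $\log_2n+O(1)$ bits.

Section~\ref{sec:limits} proves two limits that apply to every machine. Section~\ref{sec:machines} constructs machines that meet them, and deduces \eqref{eq:advantage} and \eqref{eq:staircase}. Section~\ref{sec:extensions} treats several observations per step, two-sample testing, and unequal class priors. The remaining proofs are in the Appendix.

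\section{Two limits on finite-memory classification}\label{sec:limits}

\subsection{Setting}\label{sec:setting}

A \emph{machine} has a finite input alphabet $\Omega$, a set of $S$ states, an initial state, and transition probabilities $\tau(s,\omega,s')$ for moving from $s$ to $s'$ on input $\omega$. Each state is labeled with one of two answers. Independent inputs with law $w$ turn the state into a Markov chain with transition matrix
\begin{equation}\label{eq:T}
T_w(s,s')=\sum_{\omega\in\Omega}w(\omega)\,\tau(s,\omega,s').
\end{equation}
The \emph{probability of an answer} is the limit, as $t\to\infty$, of the expected fraction of the first $t$ steps spent in states with that label. This is the model of \cite{HC,BOS}. Only the information carried from one step to the next counts as memory.

For classification, $\Omega=[n]^3$. Let $f(P,R,Q)$ be the probability of the answer ``first class'' when $w=P\otimes R\otimes Q$. The error of the machine is
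\begin{equation}\label{eq:error}
\operatorname{err}(P,Q)=\tfrac12\bigl(1-f(P,P,Q)\bigr)+\tfrac12f(P,Q,Q),
\end{equation}
and its accuracy is $1-\operatorname{err}(P,Q)$. We define
\[
\Err_S(n,\epsilon)=\inf\ \sup_{\TV(P,Q)\ge\epsilon}\operatorname{err}(P,Q),
\]
where the infimum is over machines with at most $S$ states. Throughout, $n\ge2$, $S\ge2$ and $0<\epsilon\le1/100$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

\subsection{A few heavy symbols hide the difference}\label{sec:mask}

The first limit holds for every number of states.

\begin{theo}\label{theo:lower}
$\Err_S(n,\epsilon)\ge\frac12\exp(-C\epsilon^2S^2/n)$.
\end{theo}

\noindent The proof uses just one property of machines. Call a function $\rho$ on $(0,\infty)^n\times(0,\infty)^n$ a \emph{positive ratio of degree $N$} if two conditions hold. First, $\rho=E/F$, where $E$ and $F\ne0$ are polynomials of total degree at most $N$ with nonnegative coefficients. Second, $\rho(p,q)$ is unchanged when $p$ or $q$ is multiplied by a positive scalar.

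\begin{lem}\label{lem:ratio}
For a machine with $S$ states, $\operatorname{err}(P,Q)$ agrees on pairs with full support with a positive ratio of degree $6S$.
\end{lem}

\noindent This follows from the Markov chain tree theorem, which Leighton and Rivest \cite{LR} used to bound the accuracy of finite-memory estimators; see Section~\ref{app:ratio}. The next lemma says that a positive ratio of low degree cannot be small at all separated pairs unless it is also small somewhere on the diagonal.

\begin{lem}\label{lem:mask}
Let $\rho$ be a positive ratio of degree $N\ge1$. There are distributions $P,Q$ with full support such that $\TV(P,Q)\ge\epsilon$ and
\[
\rho(P,Q)\ge\exp(-C\epsilon^2N^2/n)\,\rho(Q,Q).
\]
\end{lem}

\noindent Hiding light symbols behind shared heavy ones is a familiar device in two-sample testing \cite{Batu}. A machine with unlimited data can ignore any fixed set of heavy symbols, so here they must depend on $\rho$. We choose them by an extremal principle, in the spirit of the maximum-determinant choice of a barycentric spanner \cite{AK}.

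\begin{proof}
Write $\rho=E/F$ and $G(\mu)=F(\mu,\mu)$. Put $\lambda=n/(2N)$ and $\sigma=72\epsilon<1$.

\medskip
\noindent\textit{Step 1: Choosing the heavy symbols.}
Let $m\in\{0,1,2,\dots\}^n$ maximize $G(\mathbf1+\lambda m)\,e^{-\|m\|_1}$. A maximizer exists because $G$ is a polynomial that is positive on $(0,\infty)^n$. Set $\mu=\mathbf1+\lambda m$. Then
\begin{equation}\label{eq:add}
G(\mu+\lambda\xi)\le e^{\|\xi\|_1}G(\mu)\qquad\text{for all }\xi\in\{0,1,2,\dots\}^n.
\end{equation}
If $m_i\ge1$, maximality also gives $G(\mu-\lambda e_i)\le G(\mu)/e$, where $e_i$ is the $i$th unit vector. On the positive orthant $G$ is convex in each coordinate, so $\lambda\,\partial_iG(\mu)\ge(1-1/e)G(\mu)$. Multiplying by $m_i$ and summing,
\[
(1-1/e)\|m\|_1G(\mu)\le\sum_i\mu_i\,\partial_iG(\mu)\le N\,G(\mu).
\]
The last inequality holds monomial by monomial. Hence $\|m\|_1\le2N$ and $\|\mu\|_1\le2n$.

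\medskip
\noindent\textit{Step 2: A family of separated pairs.}
Let $s_i$ be independent uniform signs for $i\le\lceil n/2\rceil$, and let $s_i=0$ for the other $i$. Let $P_s$ and $Q$ be the distributions proportional to $\mu+\sigma s$ and $\mu$. With $\kappa=\|\mu+\sigma s\|_1/\|\mu\|_1-1$,
\[
2\|\mu+\sigma s\|_1\TV(P_s,Q)=\sum_i|\sigma s_i-\kappa\mu_i|.
\]
The terms with $s_i=0$ sum to at least $|\kappa|n/3$. The others sum to at least $\sigma n/2-2|\kappa|n$. Adding one sixth of the second bound to the first shows that the total is at least $\sigma n/12$. Since $\|\mu+\sigma s\|_1\le3n$, every choice of signs gives $\TV(P_s,Q)\ge\sigma/72=\epsilon$.

\medskip
\noindent\textit{Step 3: Comparing signs with additional heavy symbols.}
Let $\xi_1,\dots,\xi_n$ be independent Poisson variables with mean $\sigma^2/\lambda^2$. For even $l\ge2$,
\[
\EE(\lambda\xi_i)^l\ge\bigl(\lambda^2\,\EE\xi_i^2\bigr)^{l/2}\ge\sigma^l\ge\EE(\sigma s_i)^l\ge0,
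\]
and the odd moments of $s_i$ vanish. The binomial theorem gives, for every integer $j\ge0$,
\[
\mu_i^j\le\EE(\mu_i+\sigma s_i)^j\le\EE(\mu_i+\lambda\xi_i)^j .
\]
The coordinates are independent and all coefficients are nonnegative. The left inequality therefore gives $\EE\,E(\mu+\sigma s,\mu)\ge E(\mu,\mu)$. The right inequality, the monotonicity of $F$, and \eqref{eq:add} give
\[
\EE\,F(\mu+\sigma s,\mu)\le\EE\,F(\mu+\lambda\xi,\mu)\le\EE\,G(\mu+\lambda\xi)
\le e^{(e-1)n\sigma^2/\lambda^2}F(\mu,\mu).
\]
The exponent is at most $7\sigma^2N^2/n$. If $\rho^*=\max_s\rho(P_s,Q)$, then
\[
E(\mu,\mu)\le\EE\,E(\mu+\sigma s,\mu)\le\rho^*\,\EE\,F(\mu+\sigma s,\mu)
\le\rho^*e^{7\sigma^2N^2/n}F(\mu,\mu).
\]
Dividing by $F(\mu,\mu)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
By \eqref{eq:error}, $\operatorname{err}(Q,Q)=1/2$ for every $Q$. Apply Lemmas~\ref{lem:ratio} and~\ref{lem:mask}.
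\end{proof}

\subsection{The barrier at three quarters}\label{sec:barrier}

The second limit applies when there are fewer states than symbols.

\begin{theo}\label{theo:barrier}
If $S\le n/4$, then $\Err_S(n,\epsilon)\ge1/4$. Moreover, every machine with at most $n/4$ states has class-conditional error at least $1/2$ for some class and some pair with $\TV(P,Q)\ge\epsilon$.
\end{theo}

\noindent The proof, in Section~\ref{app:barrier}, adapts the dimension argument of Berg et al.\ \cite{BOS}. Start with three uniform streams and perturb only the reference that does not generate the target. The transition matrix is affine in this perturbation, so $O(S)$ linear constraints keep the answer probabilities unchanged. The argument does not apply to the other class, for which the perturbation enters through two streams at once. The machines below exploit that second case.

\section{Machines that meet the limits}\label{sec:machines}

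\subsection{A multiplicative discrepancy}\label{sec:questions}

We use two kinds of question, each specified by a set $A\subseteq[n]$ and an offset $\theta>0$. For distributions $U,V$, a \emph{collision question} has the value
\[
\langle U,V\rangle_A=\theta^2+\sum_{i\in A}U_iV_i .
\]
A \emph{run question} also has an integer length $\ell\ge1$, and its value is
\[
[U]_A=(\theta+U(A))^\ell .
\]
The offset and length are suppressed in the notation. Collisions are a standard tool in distribution testing \cite{GR,Batu}, and runs are a standard tool in finite-memory testing \cite{BOS}.

A \emph{system} is a finite list of questions. Its \emph{length} is the number of its collision questions plus the sum of the lengths of its run questions. Define
\[
I(U,V)=\prod_{\text{collision}}\langle U,V\rangle_A,\qquad
J(U,V)=\prod_{\text{run}}\frac{[U]_A^2+[V]_A^2}{2},\qquad
H(U)=\prod_{\text{run}}[U]_A,
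\]
with empty products equal to one, and
\begin{equation}\label{eq:Delta}
\Delta(U,V)=\frac{I(U,U)\,I(V,V)\,J(U,V)^2}{I(U,V)^2\,H(U)^2\,H(V)^2}.
\end{equation}
By the Cauchy--Schwarz and arithmetic--geometric mean inequalities, each question contributes a factor of at least one to $\Delta$. Also, $\Delta(U,U)=1$. To state how large $\Delta$ can be made, put
\[
\psi(x)=\min\Bigl\{\frac{x^2}{n},\ \frac{x}{n^{1/3}}\Bigr\}.
\]
Thus $\psi(x)=x^2/n$ as long as this quantity is at most $n^{1/3}$.

\begin{lem}\label{lem:system}
For every integer $k\ge1$ there is a system of length at most $Ck$ such that
\[
\log\Delta(P,Q)\ge c\,\psi(\epsilon k)\qquad\text{whenever }\TV(P,Q)\ge\epsilon .
\]
If $k\ge32n$, the system has no collision questions.
\end{lem}

\noindent The proof is in Sections~\ref{app:expander} and~\ref{app:system}. To see where the rate comes from, split $[n]$ into $k$ sets and suppose that each has mass $O(1/k)$ under both laws. With $\theta=1/k$, the set $A$ contributes about $k^2\sum_{i\in A}(P_i-Q_i)^2$ to $\log\Delta$, and the total is at least of order $\epsilon^2k^2/n$. No fixed partition has this property for all $P,Q$. The proof uses a sequence of expanders, each of which handles most of the symbols that the previous one left in heavy sets.

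\subsection{The classifier}\label{sec:classifier}

\begin{theo}\label{theo:upper}
For every $S\ge2$,
\[
\Err_S(n,\epsilon)\le\tfrac14+\tfrac14\exp\bigl(-c\,\psi(\epsilon S)\bigr).
\]
If $S\ge Cn$, then $\Err_S(n,\epsilon)\le\frac12\exp(-c\,\psi(\epsilon S))$.
\end{theo}

\noindent As in the identity \eqref{eq:oneshot} of \cite{BR}, positive semidefiniteness controls the two classes jointly. Here it bounds the product of two odds ratios, although either ratio alone may be small.

\begin{proof}
If $S$ is below any given universal constant, the first bound follows from \eqref{eq:oneshot} once $c$ is small enough. We may therefore assume that $S$ exceeds such a constant. Take the system of Lemma~\ref{lem:system}, with $k$ to be chosen below.

\medskip
\noindent\textit{Part 1: Products as success probabilities.}
A \emph{check} uses the observations of one step and either passes or fails. A collision check on two different streams, with laws $U$ and $V$, passes outright with probability $\theta^2/(1+\theta^2)$. Otherwise it passes if the two observations are equal and lie in $A$. Its passing probability is $\langle U,V\rangle_A/(1+\theta^2)$. Similarly, a membership check on one stream passes with probability $(\theta+U(A))/(1+\theta)$.

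A \emph{trial} performs a sequence of checks in consecutive steps, and succeeds if they all pass. A factor $[U]_A$ is realized by $\ell$ membership checks. A factor $([U]_A^2+[V]_A^2)/2$ is realized by choosing one of the two streams with a fair coin and performing $2\ell$ membership checks on it. We obtain trials for the three products
\begin{align*}
W_1&=I(P,R)\,J(Q,R)\,H(P),\\
W_2&=I(Q,R)\,J(P,R)\,H(Q),\\
W_0&=I(P,Q)\,H(P)\,H(Q)\,H(R).
\end{align*}
Each uses one check per collision question and $3\ell$ checks per run question. The three trials therefore have the same number $K\le Ck$ of checks, and their success probabilities are $W_1,W_2,W_0$ times a common positive constant.

\medskip
\noindent\textit{Part 2: The machine.}
Fix $M\ge0$. In its initial state, the machine draws one of four options with probabilities proportional to $1,1,M/2,M/2$. The options are
\[
(W_1,\text{ first class}),\quad(W_2,\text{ second class}),\quad
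(W_0,\text{ first class}),\quad(W_0,\text{ second class}).
\]
It then runs the chosen trial. If a check fails, it returns to the initial state. If the trial succeeds, it enters an absorbing state with the stated answer. During a trial it remembers the option, the position in the trial, and one coin toss, so $8K+3$ states suffice. We can thus take $k\ge cS$.

The offsets are positive, so absorption occurs almost surely. The probability of the answer ``first class'' is
\[
f(P,R,Q)=\frac{W_1+MW_0/2}{W_1+W_2+MW_0}.
\]

\medskip
\noindent\textit{Part 3: The accuracy.}
Put
\[
x=\frac{I(P,P)\,J(P,Q)}{I(P,Q)\,H(P)\,H(Q)},\qquad
y=\frac{I(Q,Q)\,J(P,Q)}{I(P,Q)\,H(P)\,H(Q)}.
\]
Since $J(U,U)=H(U)^2$, the ratios $W_1:W_2:W_0$ are $x:1:1$ when $R=P$, and $1:y:1$ when $R=Q$. By Lemma~\ref{lem:system}, $xy=\Delta(P,Q)\ge e^\beta$, where $\beta=c\,\psi(\epsilon S)$ does not depend on $P,Q$. Set
\[
\zeta=xy-1\ge e^\beta-1,\qquad \zeta'=x+y-2\ge2\sqrt{xy}-2\ge0 .
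\]
Substitution in \eqref{eq:error} gives
\begin{align*}
4\Bigl(\frac12-\operatorname{err}(P,Q)\Bigr)
&=\frac{x-1}{x+1+M}+\frac{y-1}{y+1+M}\\
&=\frac{2\zeta+M\zeta'}{\zeta+(2+M)^2+(1+M)\zeta'}
\ \ge\ \min\Bigl\{\frac{2\zeta}{\zeta+(2+M)^2},\ \frac M{1+M}\Bigr\}.
\end{align*}
If $\beta\le4$, take $M=1$. The minimum is then at least $\min\{2\beta/13,1/2\}\ge\beta/8$. If $\beta>4$, take $M=e^{\beta/4}-1$. Then $(2+M)^2\le4e^{\beta/2}\le\zeta$, so the minimum is $1-e^{-\beta/4}$. In both cases $\operatorname{err}(P,Q)\le\frac14+\frac14e^{-\beta/8}$, which is the first bound.

If $S\ge Cn$, then $k\ge32n$ and there are no collision questions. Hence $x=y\ge e^{\beta/2}$. With $M=0$, the error under either class is $1/(1+x)\le1/(2\sqrt x)\le\frac12e^{-\beta/4}$.
\end{proof}

\subsection{The number of states for a given accuracy}

\begin{cor}\label{cor:main}
The optimal advantage satisfies \eqref{eq:advantage}, and the least number of states for a fixed accuracy satisfies \eqref{eq:staircase}. Moreover, for $\exp(-n^{1/3})\le\delta\le1/5$, the least number of states that guarantees error at most $\delta$ is of order
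\[
n+\frac{\sqrt{n\log(1/\delta)}}{\epsilon}.
\]
\end{cor}

\begin{proof}
Write $b=\epsilon^2S^2/n$, so that $\psi(\epsilon S)=\min\{b,n^{1/6}\sqrt b\}\ge\min\{b,\sqrt b\}$. Theorems~\ref{theo:lower} and~\ref{theo:upper} give
\[
\tfrac14\bigl(1-e^{-c\min\{b,\sqrt b\}}\bigr)\le\tfrac12-\Err_S(n,\epsilon)\le\tfrac12\bigl(1-e^{-Cb}\bigr).
\]
This proves \eqref{eq:advantage} and the first line of \eqref{eq:staircase}. An error $\delta<1/4$ requires $S>n/4$ by Theorem~\ref{theo:barrier}, and $b\ge c\log(1/\delta)$ by Theorem~\ref{theo:lower}. Conversely, by Theorem~\ref{theo:upper} it suffices that $S\ge Cn$ and $\psi(\epsilon S)\ge C\log(1/\delta)$. For fixed $\delta$, the last condition holds when $b$ is a large enough constant. For $\log(1/\delta)\le n^{1/3}$, it holds when $b$ is a large enough universal multiple of $\log(1/\delta)$.
\end{proof}

\begin{rem}
The guarantee with $\Theta(\sqrt n/\epsilon)$ states is an average over the target class. By Theorem~\ref{theo:barrier}, beating chance within each class separately already requires more than $n/4$ states. This is why repeating the small machine and voting cannot carry its accuracy past $3/4$.
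\end{rem}

\begin{rem}
These results concern memory alone, as do those of \cite{HC}. A trial succeeds only rarely, and the expected time before the machine answers can be exponential in $S$ or larger. No claim of sample efficiency is made.
\end{rem}

\section{Extensions}\label{sec:extensions}

\subsection{Several observations per step}\label{sec:batch}

Suppose that each stream delivers $r$ independent observations at every step, and let $\Err_{S,r}(n,\epsilon)$ be the optimal error. A second observation is enough to remove the barrier. From then on, only the product $rS$ matters.

\begin{theo}\label{theo:batch}
For all $r\ge2$ and $S\ge2$,
\[
\tfrac12\exp\bigl(-C\epsilon^2r^2S^2/n\bigr)\le\Err_{S,r}(n,\epsilon)\le\tfrac12\exp\bigl(-c\,\psi(\epsilon rS)\bigr).
\]
In particular, for $\exp(-n^{1/3})\le\delta\le1/3$, the least number of states that guarantees error at most $\delta$ is of order
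\begin{equation}\label{eq:batchrate}
1+\frac{\sqrt{n\log(1/\delta)}}{r\epsilon}.
\end{equation}
\end{theo}

\noindent The proof is in Section~\ref{app:batch}. With two observations per stream, the machine can realize $I(P,P)$ and $I(Q,Q)$ whichever class generates the target. It can therefore compare $\Delta(P,R)$ with $\Delta(Q,R)$ directly.

\subsection{Two-sample testing}\label{sec:testing}

Now remove the target stream. The machine must answer ``equal'' when $P=Q$ and ``different'' when $\TV(P,Q)\ge\epsilon$, in each case with probability at least $1-\delta$.

\begin{theo}\label{theo:testing}
For $r\ge2$ and $\exp(-n^{1/3})\le\delta\le1/3$, the least number of states for two-sample testing with $r$ observations per stream and step is of order \eqref{eq:batchrate}.
\end{theo}

\noindent The proof is also in Section~\ref{app:batch}.

\begin{rem}
The condition $r\ge2$ is necessary. For $r=1$, a randomized machine can simulate a uniform second stream, so the $\Omega(n)$ bound of \cite{BOS} applies. At the other extreme, a bounded number of states gives constant error once the batches have size of order $\sqrt n/\epsilon$. This is below the sample complexity $\Theta(n^{2/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$ of two-sample testing \cite{CDVV}, because the machine may discard batches until an informative one arrives.
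\end{rem}

\subsection{Unequal class priors}\label{sec:prior}

Return to one observation per stream and step. Suppose that the first class has a known prior probability $\alpha\in(0,1)$, and let $\Err^\alpha_S(n,\epsilon)$ be the optimal error. Ignoring the data gives $\min\{\alpha,1-\alpha\}$. The barrier now lies at $\alpha(1-\alpha)$.

\begin{theo}\label{theo:prior}
For every $S\ge2$,
\[
\min\{\alpha,1-\alpha\}\,e^{-C\epsilon^2S^2/n}\le\Err^\alpha_S(n,\epsilon)\le\alpha(1-\alpha)+2e^{-c\,\psi(\epsilon S)}.
\]
If $S\le n/4$, then $\Err^\alpha_S(n,\epsilon)\ge\alpha(1-\alpha)$.
\end{theo}

\noindent The proof is in Section~\ref{app:prior}.

\section{Conclusion}

With one fresh example from each class per step, the best advantage of an $S$-state classifier is of order $\min\{1,\epsilon^2S^2/n\}$. Accuracy approaches $3/4$ on the scale of $\sqrt n/\epsilon$ states, and exceeds it only when the number of states is also at least of order $n$. Two observations per step remove the second requirement, and classification then costs the same as two-sample testing.

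Our bounds do not determine the cost of accuracy exactly $3/4$, and they are not tight for errors far below $\exp(-n^{1/3})$. The machines are randomized, and we do not know whether deterministic ones achieve the same rates.

\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}

\section{Appendix}

\subsection{Machines give positive ratios (from Section~\ref{sec:mask})}\label{app:ratio}

We use the Markov chain tree theorem in the following form \cite{LR}, which allows reducible and periodic chains. For a finite stochastic matrix $T$, consider the directed graph of pairs $s\ne s'$ with $T(s,s')>0$. A \emph{forest} is a set of edges that has no cycle and in which at most one edge leaves each state. Its weight is the product of its transition probabilities. Let $\mathcal F$ be the set of forests with the largest possible number of edges. Then the long-run expected fraction of time spent in $s$, starting from $s_0$, is
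\[
\frac{\text{total weight of the forests in $\mathcal F$ whose path from $s_0$ ends at $s$}}{\text{total weight of }\mathcal F}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
By \eqref{eq:T}, each entry of $T_w$ is a linear form in $w$ with nonnegative coefficients. The graph, and hence $\mathcal F$, is the same for all $w$ with full support. The two answer probabilities are therefore $N_1/D$ and $N_2/D$, where $N_1$, $N_2$ and $D=N_1+N_2\ne0$ are polynomials in $w$ with nonnegative coefficients, homogeneous of a common degree less than $S$.

Substitute $w=P\otimes R\otimes Q$. The polynomials now have total degree at most $3S$, and their ratios are unchanged when any one of $P,R,Q$ is rescaled. Finally,
\[
\operatorname{err}(P,Q)=\frac{N_2(P,P,Q)\,D(P,Q,Q)+N_1(P,Q,Q)\,D(P,P,Q)}{2\,D(P,P,Q)\,D(P,Q,Q)}.\qedhere
\]
\end{proof}

\subsection{Proof of the barrier (from Section~\ref{sec:barrier})}\label{app:barrier}

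\begin{proof}[Proof of Theorem~\ref{theo:barrier}]
Let $u$ be the uniform distribution, and put $f_0=f(u,u,u)$. Let $T_v$ be the transition matrix for the input law $u\otimes u\otimes(u+v)$. It is affine in $v$. Let $\phi\in\mathbb R^S$ be the indicator of the states labeled ``first class''.

Since $T_0$ is stochastic, its eigenvalue $1$ has no nontrivial Jordan block. We can therefore write
\[
\phi=h+g-T_0g,\qquad T_0h=h .
\]
Consider the vectors $v\in[-1/n,1/n]^n$ such that
\[
\sum_iv_i=0,\qquad T_vh=T_0h,\qquad T_vg=T_0g .
\]
For each of them $u+v$ is a distribution, and
\[
\frac1t\sum_{j=0}^{t-1}T_v^j\phi=h+\frac{g-T_v^tg}{t}\longrightarrow h .
\]
The limit does not depend on $v$, so $f(u,u,u+v)=f_0$.

These vectors form a polytope that contains $0$ and is cut from the cube by at most $2S+1$ linear equations. At a vertex, at least $n-2S-1$ coordinates equal $\pm1/n$. Since $2\le S\le n/4$, the distribution $Q'=u+v$ at such a vertex satisfies $\TV(u,Q')\ge(n-2S-1)/(2n)\ge3/16$. The same argument applies to the first stream. We obtain $P'$ and $Q'$, both at distance at least $\epsilon$ from $u$, with
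\begin{equation}\label{eq:blind}
f(u,u,Q')=f_0=f(P',u,u).
\end{equation}
For the pair $(u,Q')$, the error under the first class is $1-f_0$. For the pair $(P',u)$, the error under the second class is $f_0$. One of these is at least $1/2$, and that pair has balanced error at least $1/4$.
\end{proof}

\subsection{Expanding families of partitions (from Section~\ref{sec:questions})}\label{app:expander}

Consider $d$ partitions of $[n]$, each into $B$ cells. Cells may be empty, and cells of different partitions are counted separately. Call the family \emph{$(h,\gamma)$-expanding} if every set of $s\le3h$ symbols meets at least $(1-\gamma)ds$ cells. The first lemma below is the usual random construction of an expander. The second is a variant of the $\ell_1$ inequality of Berinde et al.\ \cite{BGIKS}, and follows their argument. We write $w_W$ for the restriction of a vector $w$ to a set $W$, and $w(A)=\sum_{i\in A}w_i$.

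\begin{lem}\label{lem:exist}
For every integer $1\le h\le n$ and every $0<\gamma<1$, there is an $(h,\gamma)$-expanding family with
\[
B=\lceil3e^2h/\gamma\rceil,\qquad d=\lceil(2+\log(n/h))/\gamma\rceil .
\]
\end{lem}

\begin{proof}
In each partition, assign the symbols to cells independently and uniformly. Fix a set of $s\le3h$ symbols and reveal their $ds$ assignments one at a time. Each lands in a cell already occupied by the set with conditional probability at most $s/B$. By the Chernoff bound, the probability of more than $\gamma ds$ such repeats is at most
\[
\Bigl(\frac{es}{\gamma B}\Bigr)^{\gamma ds}
\le\Bigl(\frac s{3eh}\Bigr)^{s}e^{-(\gamma d-1)s}
\le\Bigl(\frac s{3e^2n}\Bigr)^s .
\]
Here we used $es/(\gamma B)\le s/(3eh)\le1/e$. There are at most $(en/s)^s$ sets of size $s$, and $\sum_{s\ge1}(3e)^{-s}<1$.
\end{proof}

\begin{lem}\label{lem:recover}
Take an $(h,\gamma)$-expanding family, a set $W$ of at most $h$ symbols, and a collection $\mathcal L$ of cells such that each symbol of $W$ lies in at least $d/2$ cells of $\mathcal L$. Then, for every $w\in\mathbb R^n$,
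\[
\sum_{A\in\mathcal L}|w(A)|\ge\frac d2\|w_W\|_1-8\gamma d\|w\|_1 .
\]
\end{lem}

\begin{proof}
List the symbols outside $W$ in decreasing order of $|w_i|$. Cut the list into blocks $V_1,V_2,\dots$ of size $h$, where the last block may be shorter, and put $W'=W\cup V_1$. List $W'$ in decreasing order of $|w_i|$ as well. In each cell $A$ that meets $W'$, call the earliest symbol of $A\cap W'$ the \emph{owner}. Let $e_A$ be the sum of $|w_i|$ over all other symbols of $A$. We claim that
\begin{equation}\label{eq:excess}
\sum_{A:\,A\cap W'\ne\emptyset}e_A\le4\gamma d\|w\|_1 .
\end{equation}
For each $s$, the first $s$ symbols of $W'$ own at least $(1-\gamma)ds$ cells. They therefore occur as non-owners at most $\gamma ds$ times. By summation by parts, $W'$ contributes at most $\gamma d\|w\|_1$ to \eqref{eq:excess}.

For $l\ge2$, the set $W'\cup V_l$ has at most $3h$ symbols. By expansion, the symbols of $V_l$ occur at most $3\gamma dh$ times in cells that meet $W'$. Each of them has $|w_i|\le\|w_{V_{l-1}}\|_1/h$. These blocks thus contribute at most $3\gamma d\|w\|_1$ in total, which proves \eqref{eq:excess}.

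The owner $i$ of $A$ has $|w_i|\le|w(A)|+e_A$, so $\|w_A\|_1\le|w(A)|+2e_A$. Sum this over the cells of $\mathcal L$ that meet $W'$. The left sides add up to at least $\frac d2\|w_W\|_1$, and \eqref{eq:excess} completes the proof.
\end{proof}

\subsection{Construction of the questions (from Section~\ref{sec:questions})}\label{app:system}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Round $n$ up to a power of $16$ by adding symbols of probability zero, and round $k$ down to a power of $2$. This changes $\psi(\epsilon k)$ by at most a constant factor. If $k\ge32n$ before rounding, then $k\ge n$ afterwards.

\medskip
\noindent\textit{Step 1: The system.}
For $t=0,1,\dots$, put
\[
n_t=\frac n{16^t},\qquad k_t=\frac k{2^t},\qquad h_t=\min\{n_t,k_t\},\qquad
\gamma_t=\frac1{64(t+1)^2},\qquad \theta_t=\frac{128}{h_t}.
\]
Stop at the first level $t_*$ with $h_{t_*}=1$. For $t\le t_*$, both $g_t=n_t/h_t$ and $\ell_t=k_t/h_t$ are positive integers.

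At level $t$, take the $(n_t,\gamma_t)$-expanding family of Lemma~\ref{lem:exist}. It has $d_t\le C(t+1)^3$ partitions, each with at most $C(t+1)^2n_t$ cells. Within each partition, merge the cells in groups of $g_t$, with one smaller group if necessary. The merged sets are the questions of level $t$, and their offset is $\theta_t$. Every symbol lies in exactly $d_t$ of them, and their number is
\[
m_t\le C(t+1)^2d_th_t .
\]
If $k_t<n_t$, they are collision questions, and $\ell_t=1$. If $k_t\ge n_t$, they are run questions of length $\ell_t$. In that case $g_t=1$, so the questions are the cells themselves. The length of the system is
\[
\sum_tm_t\ell_t\le C\sum_t(t+1)^5\,2^{-t}k\le Ck .
\]
If $k\ge n$, all questions are run questions.

\medskip
\noindent\textit{Step 2: Some level sees the difference.}
Fix $P,Q$ with $\TV(P,Q)\ge\epsilon$, and put $w=P-Q$. Call a question $A$ of level $t$ \emph{heavy} if $P(A)+Q(A)>\theta_t$, and \emph{light} otherwise. The values $P(A)+Q(A)$ at level $t$ sum to $2d_t$. Hence fewer than $2d_t/\theta_t$ questions are heavy, and they are made up of fewer than $2d_tg_t/\theta_t=d_tn_t/64$ cells.

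Let $D_t$ be the set of symbols that lie in more than $d_t/2$ heavy questions of level $t$. Suppose that $D_t$ contained $s=\lceil n_t/16\rceil$ symbols. Counting the cells that they meet would give
\[
\tfrac34d_ts\le(1-\gamma_t)d_ts<\tfrac1{64}d_tn_t+\tfrac12d_ts ,
\]
so that $s<n_t/16$, a contradiction. Thus $|D_t|\le n_t/16$. Also $D_{t_*}=\emptyset$, because $\theta_{t_*}>2$.

With $D_{-1}=[n]$, the sets $D_{t-1}\setminus D_t$ for $0\le t\le t_*$ therefore cover $[n]$. Since $\sum_{t\ge0}\frac1{2(t+1)^2}<1$, there is a level $t$ at which $W=D_{t-1}\setminus D_t$ satisfies
\begin{equation}\label{eq:level}
\|w_W\|_1\ge\frac{\|w\|_1}{2(t+1)^2}\ge\frac\epsilon{(t+1)^2}.
\end{equation}
We have $|W|\le n_t$, and each symbol of $W$ lies in at least $d_t/2$ light questions of level $t$. Every question contributes a nonnegative term to $\log\Delta(P,Q)$, so it suffices to bound the contribution of this level. We will use $k_t^2/n_t=4^tk^2/n$.

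\medskip
\noindent\textit{Step 3: The case of collision questions.}
Here $h_t=k_t$. Lagrange's identity for the vectors $(\theta_t,P_A)$ and $(\theta_t,Q_A)$ gives
\[
\langle P,P\rangle_A\langle Q,Q\rangle_A-\langle P,Q\rangle_A^2\ge\theta_t^2\|w_A\|_2^2 .
\]
If $A$ is light, then $\langle P,Q\rangle_A\le2\theta_t^2$ and $\|w_A\|_2\le\theta_t$. Its contribution is then at least
\[
\log\Bigl(1+\frac{\|w_A\|_2^2}{4\theta_t^2}\Bigr)\ge\frac{\|w_A\|_2^2}{8\theta_t^2}.
\]
Summing over light questions, and using Cauchy--Schwarz and \eqref{eq:level},
\[
\log\Delta(P,Q)\ge\frac{d_t\|w_W\|_2^2}{16\,\theta_t^2}
\ge\frac{c\,\epsilon^2k_t^2}{(t+1)^4n_t}\ge\frac{c\,\epsilon^2k^2}n .
\]

\medskip
\noindent\textit{Step 4: The case of run questions.}
Here $h_t=n_t$. The question $A$ contributes $2\log\cosh z_A$, where
\[
z_A=\ell_t\,\Bigl|\log\frac{\theta_t+P(A)}{\theta_t+Q(A)}\Bigr| .
\]
If $A$ is light, then $z_A\ge\ell_t|w(A)|/(2\theta_t)=k_t|w(A)|/256$. Lemma~\ref{lem:recover} and \eqref{eq:level} give
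\[
\sum_{A\text{ light}}|w(A)|\ge\frac{d_t\|w\|_1}{4(t+1)^2}-\frac{d_t\|w\|_1}{8(t+1)^2}\ge\frac{d_t\epsilon}{4(t+1)^2}.
\]
Hence $\sum_Az_A\ge\Lambda:=d_t\epsilon k_t/(1024(t+1)^2)$. On $[0,\infty)$, the function $\log\cosh z$ is convex, increasing, and at least $\frac13\min\{z^2,z\}$. By Jensen's inequality,
\[
\log\Delta(P,Q)\ge2m_t\log\cosh(\Lambda/m_t)\ge\tfrac23\min\{\Lambda^2/m_t,\ \Lambda\}.
\]
For the first term,
\[
\frac{\Lambda^2}{m_t}\ge\frac{c\,\epsilon^2k_t^2}{(t+1)^6n_t}\ge\frac{c\,\epsilon^2k^2}n .
\]
For the second, $16^t\le n$ implies $2^t(t+1)^2\le Cn^{1/3}$, so $\Lambda\ge c\,\epsilon k/n^{1/3}$. Thus $\log\Delta(P,Q)\ge c\,\psi(\epsilon k)$ in this case too.
\end{proof}

\subsection{Batches and two-sample testing (from Sections~\ref{sec:batch} and~\ref{sec:testing})}\label{app:batch}

Let $\Delta^+(U,V)$ and $\Delta^-(U,V)$ be the numerator and denominator in \eqref{eq:Delta}. When $r\ge2$, a collision check may compare two observations from the same stream. Both products can then be realized by trials, as in Part~1 of the proof of Theorem~\ref{theo:upper}. Each uses two checks per collision question and $4\ell$ checks per run question, so they have the same normalizing constant.

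One step supplies disjoint observations for $\lfloor r/2\rfloor\ge r/3$ checks. If the trials have $K$ checks, the machine of Part~2 therefore needs at most
\begin{equation}\label{eq:batchstates}
8\lceil3K/r\rceil+3
\end{equation}
states. If $K\le r/3$, two states give the same answer probabilities. At each step, the machine draws an option and runs its whole trial, and it overwrites the current answer only if the trial succeeds.

\begin{proof}[Proof of Theorem~\ref{theo:batch}]
In Section~\ref{app:ratio}, substitute $w=(P\otimes R\otimes Q)^{\otimes r}$. The error is a positive ratio of degree $6rS$ and equals $1/2$ on the diagonal. Lemma~\ref{lem:mask} gives the lower bound.

For the upper bound, use the two equally weighted options
\[
\bigl(\Delta^+(Q,R)\,\Delta^-(P,R),\text{ first class}\bigr),\qquad
\bigl(\Delta^+(P,R)\,\Delta^-(Q,R),\text{ second class}\bigr).
\]
Their trials have $K\le Ck$ checks. The odds of the first answer are $\Delta(Q,R)/\Delta(P,R)$, so the error under either class is
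\[
\frac1{1+\Delta(P,Q)}\le\frac1{2\sqrt{\Delta(P,Q)}}\le\tfrac12e^{-c\,\psi(\epsilon k)} .
\]
If $S$ exceeds a universal constant, \eqref{eq:batchstates} allows $k\ge crS$. If $S$ is bounded and $r$ exceeds a universal constant, the two-state machine allows the same. If both are bounded, \eqref{eq:oneshot} gives the result. The rate \eqref{eq:batchrate} follows as in Corollary~\ref{cor:main}, with $rS$ in place of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:testing}]
By Section~\ref{app:ratio}, the probability of the answer ``equal'' is a positive ratio of degree $2rS$. It is at least $1-\delta$ on the diagonal and at most $\delta$ at separated pairs. Lemma~\ref{lem:mask} gives
\[
C\epsilon^2r^2S^2/n\ge\log\frac{1-\delta}\delta\ge\tfrac12\log(1/\delta),
\]
which is the lower bound.

For the upper bound, give weight $1$ to the option $(\Delta^+(P,Q),\text{ ``different''})$ and weight $1/\delta$ to the option $(\Delta^-(P,Q),\text{ ``equal''})$. If $P=Q$, the error is $\delta/(1+\delta)$. If $\TV(P,Q)\ge\epsilon$, it is at most $1/(\delta\,\Delta(P,Q))$. Take $k=\lceil C\sqrt{n\log(1/\delta)}/\epsilon\rceil$. Since $\log(1/\delta)\le n^{1/3}$, Lemma~\ref{lem:system} gives $\Delta(P,Q)\ge\delta^{-2}$. The number of states is bounded by \eqref{eq:batchstates}.
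\end{proof}

\subsection{Unequal priors (from Section~\ref{sec:prior})}\label{app:prior}

\begin{proof}[Proof of Theorem~\ref{theo:prior}]
The error is now $\alpha(1-f(P,P,Q))+(1-\alpha)f(P,Q,Q)$. It is a positive ratio of degree $6S$, and on the diagonal it is at least $\min\{\alpha,1-\alpha\}$. Lemma~\ref{lem:mask} gives the first lower bound. If $S\le n/4$, the two pairs in \eqref{eq:blind} show that the worst-case error is at least
\[
\max\{\alpha(1-f_0),\ (1-\alpha)f_0\}\ge\alpha(1-\alpha).
\]

The upper bound is trivial for bounded $S$ once $c$ is small enough. Otherwise, use the machine of Theorem~\ref{theo:upper} with option weights $1,1,\alpha M,(1-\alpha)M$, where $M=e^{\beta/4}$. The errors under the first and second classes are
\[
\frac{1+(1-\alpha)M}{x+1+M}\qquad\text{and}\qquad\frac{1+\alpha M}{y+1+M}.
\]
Since $xy\ge M^4$, one of $x,y$ is at least $M^2$. If it is $x$, the two errors are at most $2/M$ and $\alpha+1/M$. If it is $y$, they are at most $1-\alpha+1/M$ and $2/M$. In both cases the weighted error is at most $\alpha(1-\alpha)+2/M$.
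\end{proof}

\end{document}
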